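# EXPLOITING AN UNKNOWN SYMMETRY WHEN MINIMIZING A NONSMOOTH CONVEX FUNCTION: ALGORITHM, RATE OF CONVERGENCE, LOWER BOUNDS

Claude

*Autonomous unpublished manuscript*

**Abstract.** Let a convex function on $\mathbb R^n$ with a nonempty bounded set of minimizers be given by an exact oracle for values and single subgradients. Let $d$ be the dimension of the fixed set of its affine symmetries. We give a deterministic method that knows neither the symmetries nor $d$ and reaches accuracy $\varepsilon$ within $8d\log_2(1/\varepsilon)+O(\sqrt{\log(1/\varepsilon)})$ oracle calls. With randomization the second term is almost surely $O(\log\log(1/\varepsilon))$. No smoothness or growth condition is needed, but the constants in the second terms depend on the function and on the run. The square root is optimal for deterministic methods. In fact, on a class of centrally symmetric Lipschitz functions with a sharp minimum, deterministic methods need order $\sqrt{\log(1/\varepsilon)}$ calls, whereas $2n+1$ unrestricted randomized calls suffice for every $\varepsilon$. For orthogonal symmetries we also separate, in the worst case, one subgradient from the whole subdifferential, and we explain an experiment of Schramm and Zowe with the theta function. Only oracle calls are counted.

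**Key words.** nondifferentiable optimization, oracle complexity, symmetry, randomization

**AMS(MOS) subject classifications.** 90C25, 90C60, 65K05

## 1. Introduction and outline of the ideas.

We consider the problem

$$\text{minimize } f(x),\quad\text{where } f:\mathbb R^n\to\mathbb R \text{ is convex and } X^*:=\arg\min f \text{ is nonempty and bounded.}\tag{1.1}$$

The only access to $f$ is through an *oracle* that

$$\text{returns } f(x) \text{ and one arbitrary } g\in\partial f(x) \text{ when called at } x.\tag{1.2}$$

Let $f^*$ be the minimal value. We write $N(\varepsilon)$ for the number of calls up to and including the first one at a point with $f(x)\le f^*+\varepsilon$.

Our starting point is an experiment of Schramm and Zowe [20, §4.3]. They computed the theta function of odd cycles by minimizing a maximal eigenvalue with their bundle code BT. When they replaced the single subgradient by those of a whole eigenbasis, the iteration counts fell from between 12 and 50 to 2 or 3. For random graphs nothing was gained, and they suspected a "hidden structure." We will see that this structure is symmetry. This raises a question about (1.1) in general: can a method profit from a symmetry of which it has not been told, and does it need more than (1.2) to do so?

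**1.1. Rates without symmetry.** On a compact convex set $Q$ of dimension $k\ge1$, the center of gravity method finds within $N$ calls a point $x$ with

$$f(x)-\min_Q f\le(1-1/e)^{N/k}\,\big(\max_Q f-\min_Q f\big);\tag{1.3}$$

see [5, §2.1]. The resulting order $n\log(1/\varepsilon)$ is optimal for small $\varepsilon$. For Lipschitz convex functions on a box, neither randomization nor any other local information improves it; see Nemirovski and Yudin [18] and Braun, Guzmán, and Pokutta [4]. Randomization is known to help in other settings, such as finite sums [21] and nonconvex problems [11].

Better rates have been obtained from regularity of $f$. We mention the $\mathcal{VU}$-structure of Mifflin and Sagastizábal [17], sharp minima with known value in Charisopoulos and Davis [7], and the smooth pieces used by Gebken and Ulbrich [9] and Lin and Zhang [13]. Our main theorem assumes nothing of this kind.

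**1.2. Symmetry reduction.** Put

$$G:=\{S \text{ affine}\mid f\circ S=f\},\qquad V:=\{x\mid Sx=x\text{ for all }S\in G\},\qquad d:=\dim V.\tag{1.4}$$

Averaging over $G$ shows that $V$ contains a minimizer. If $V$ is known, then (1.3) lowers the cost to order $d\log(1/\varepsilon)$. By the lower bounds just quoted, this order cannot be improved in the worst case.

Such reductions are standard when the group is given, or when the problem data can be inspected; see Gatermann and Parrilo [8] and Permenter and Parrilo [19]. Anderson, Dawar, and Holm [2] run the ellipsoid method in a way that respects all permutation symmetries, using canonically chosen cuts. Under (1.2) there are no data to inspect and no canonical cuts. Moreover, $V$ is needed to an accuracy of order $\varepsilon$, which appears to be as hard as the original problem. For $d=0$, finding $V$ means finding a minimizer.

**1.3. Learning the symmetry.** The minimizer has to be located where it lies, and $f$ may be very irregular there. A symmetry, in contrast, satisfies

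$$f(Sx)=f(x)\tag{1.5}$$

at *every* $x$. We may therefore impose (1.5) at points where $f$ is nearly affine, and solve for $S$ by Newton's method. Every convex function has many such points. A random point will do, and a deterministic search finds adequate ones more slowly. This leads to three results.

(i) *An unknown symmetry is asymptotically as useful as a known one, up to an absolute factor* (Theorem 2.8). One deterministic method achieves, for every $f$ in (1.1) and all small $\varepsilon$,

$$N(\varepsilon)\le 8d\log_2(1/\varepsilon)+C\sqrt{\log(1/\varepsilon)}.\tag{1.6}$$

Its randomized version almost surely replaces the square root by $\log\log(1/\varepsilon)$. Here $C$ depends on $f$ and on the run. For $d=0$ the convergence is thus R-superlinear, with every call counted.

(ii) *Randomization changes the order of complexity* (Theorems 2.9 and 3.1). Consider centrally symmetric Lipschitz functions with a sharp minimum, normalized as in (2.10). Deterministic methods need order $\sqrt{\log(1/\varepsilon)}$ calls, so the last term of (1.6) is optimal. A randomized method succeeds with probability $7/8$ after $2n+1$ calls, whatever $\varepsilon$ is. If calls are confined to a fixed ball, then $O(\log\log(1/\varepsilon))$ suffice for fixed $n$ and fixed sharpness. We know of no earlier separation of this kind for a single convex function under (1.2).

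(iii) *In the worst case the whole subdifferential is much stronger than one subgradient* (Theorems 3.2 and 3.3). For normalized functions with orthogonal symmetries, it gives $N(\varepsilon)=O(d\log(2d/\varepsilon))$ with an absolute constant. Under (1.2), even for $d=1$, deterministic methods need $n\log(1/\varepsilon)$ calls up to a logarithmic factor, for $\exp(-e^{cn})\le\varepsilon\le n^{-2}$.

By (iii), the constant $C$ in (1.6) must sometimes be exponential in $n$. Accordingly, the general method is conceptual. It assumes exact symmetry and exact real arithmetic, and we do not bound its work between calls. The special method of §2.5 is elementary. We leave open whether the term $\log\log(1/\varepsilon)$ in (i) is necessary.

Several ingredients are borrowed. The Newton step is essentially the inverse compositional step of image alignment [3]. Infinitesimal symmetries are obtained from linear equations in [6]. Lee, Sidford, and Vempala [12] use the fact that a convex function is nearly affine around most points. The enumeration in §2.3 is Gold's identification in the limit [10], and the nested construction in §3.2 starts from that of [18].

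Section 2 develops and analyzes the algorithm. Section 3 contains the lower bounds and the comparison of the two oracles. Section 4 returns to the theta function.

As for notation, $\|\cdot\|$ is the Euclidean or spectral norm, $\mathbb B$ is the closed unit ball, and $\mathbf e_k$ are the coordinate vectors. An affine map is identified with its matrix of order $n+1$, whose last row is $(0,\dots,0,1)$. Its *rank* and *determinant* are those of its linear part. The differences of affine maps form a linear space $\mathcal A$. For $E\in\mathcal A$ we define $Ex$ by $(I+E)x=x+Ex$.

## 2. The algorithm and its rate of convergence.

Assume (1.1). All level sets of $f$ are then compact. We first collect some standard facts.

LEMMA 2.1. *$G$ is a compact group, and $|\det S|=1$ on $G$. There is $P\in\operatorname{conv}G$ with range $V$ such that $MP=PM=P$ for all $M\in\operatorname{conv}G$. Every $M\in\operatorname{conv}G$ satisfies $f\circ M\le f$ and $\operatorname{rank}M\ge d$.*

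*Proof.* Each $S\in G$ is invertible, since otherwise $f$ would be constant on a line. It maps the convex body $\{f\le f^*+1\}$ onto itself. Hence $G$ is a bounded, closed group that preserves volume. Let $P$ be the mean of its elements with respect to Haar measure. Then $SP=PS=P$ for $S\in G$, which gives the assertions on $P$. Finally, $f\circ M\le f$ by convexity, and $M$ fixes $V$ pointwise. □

**2.1. Rough information from a cutting plane model.** Let $q_1,q_2,\dots$ be dense in $\mathbb R^n$, and let $g(q_k)$ be the subgradient returned at $q_k$. Define

$$F_j(x):=\max_{k\le j}\{f(q_k)+g(q_k)^T(x-q_k)\},\qquad R_j:=\sup\{\|x\|\mid F_j(x)\le f(q_1)\},\tag{2.1}$$

$$G_j:=\{S\text{ affine}\mid |\det S|=1,\ F_j(Sq_k)\le f(q_k)\text{ for }k\le j\},\qquad d_j:=\min_{M\in\operatorname{conv}G_j}\operatorname{rank}M.\tag{2.2}$$

These objects are determined by $j$ calls. The $R_j$ are nonincreasing and $X^*\subset R_j\mathbb B$. The closed sets $G_j$ decrease and contain $G$.

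LEMMA 2.2. (i) *$R_j<\infty$ for large $j$.*

(ii) *Every sequence $M_j\in\operatorname{conv}G_j$ is bounded, and its cluster points lie in $\operatorname{conv}G$.*

(iii) *$d_j\le d$ for all $j$, with equality for large $j$.*

*Proof.* Ad (i): Subgradients are locally bounded, so $F_j\uparrow f$ pointwise. By Dini's theorem the convergence is locally uniform. Take a sphere about some $x^*\in X^*$ on which $f\ge f^*+2$. For large $j$ we have $F_j\ge f^*+1$ on this sphere, while $F_j(x^*)\le f^*$. By convexity, $F_j$ then has bounded level sets.

Ad (ii): For large $j$ the points $q_1,\dots,q_j$ span $\mathbb R^n$ affinely, and so $G_j$ is compact. If $S$ lies in every $G_j$, then $f\circ S\le f$. Thus $S$ maps each convex body $\{f\le\lambda\}$, $\lambda>f^*$, into itself. It preserves volume, so it maps the body onto itself. Hence $S\in G$. It follows that $G_j\to G$ in the Hausdorff metric, and the same holds for the convex hulls.

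Ad (iii): We have $P\in\operatorname{conv}G_j$, so $d_j\le d$. If $d_j<d$ infinitely often, then (ii) gives an element of $\operatorname{conv}G$ of rank less than $d$. This contradicts Lemma 2.1. □

The model thus identifies $d$ eventually. It approaches $G$ far too slowly for our purpose, and the precision has to come from the next subsection.

**2.2. Inner iteration $S\to S_+$.** Given *test points* $x_1,\dots,x_p$ and subgradients $g_i\in\partial f(x_i)$, define

$$\Lambda:\mathcal A\to\mathbb R^p,\qquad \Lambda E:=(g_i^TEx_i)_{i\le p}.$$

Let $\Lambda^+$ be the Moore–Penrose inverse. The Newton step for (1.5) is

$$S_+:=S(I-\Lambda^+r),\qquad r_i:=f(Sx_i)-f(x_i).\tag{2.3}$$

Suitable test points exist without any nondegeneracy assumption.

LEMMA 2.3. *There are closed balls $B_1,\dots,B_p$, centered at points where $f$ is differentiable, with the following property. For all $x_i\in B_i$ and $g_i\in\partial f(x_i)$, the norms of $\Lambda$ and $\Lambda^+$ are bounded by a common constant, and $\exp X\in G$ for every $X\in\ker\Lambda$.*

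*Proof.* Let $\mathfrak g$ be the linear space of all $X\in\mathcal A$ such that $\nabla f(x)^TXx=0$ wherever $f$ is differentiable.

Fix $X\in\mathfrak g$. By Fubini's theorem, for almost every $x$ the function $f$ is differentiable at $\exp(tX)x$ for almost every $t$. For such $x$, the locally Lipschitz function $t\mapsto f(\exp(tX)x)$ has derivative zero almost everywhere, and so is constant. By continuity in $x$, we get $\exp(tX)\in G$ for all $t$.

Now take any $x$ and any $g\in\partial f(x)$. The subgradient inequality gives $g^T(\exp(tX)x-x)\le0$ for all $t$, so $g^TXx=0$. Thus $\mathfrak g\subset\ker\Lambda$ for every choice of test points.

Choose points of differentiability $\bar x_1,\dots,\bar x_p$ whose functionals $E\mapsto\nabla f(\bar x_i)^TE\bar x_i$ form a basis of the annihilator of $\mathfrak g$. All subgradients at points near $\bar x_i$ are near $\nabla f(\bar x_i)$. On small balls about the $\bar x_i$, the map $\Lambda$ is therefore onto, with uniformly bounded $\Lambda^+$. Comparing dimensions gives $\ker\Lambda=\mathfrak g$. □

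The quality of (2.3) is governed by the *linearization errors*

$$\alpha_i(\rho):=\max_{\|h\|\le\rho}\{f(x_i+h)-f(x_i)-g_i^Th\}.$$

LEMMA 2.4. *There is $C\ge1$ such that, for all $x_i\in B_i$, $g_i\in\partial f(x_i)$, and all affine $S$ with $\Delta:=\operatorname{dist}(S,G)\le1$,*

$$\|S_+-S\|\le C\Delta,\qquad \operatorname{dist}(S_+,G)\le C\big(\Delta^2+\max_i\alpha_i(C\Delta)\big).\tag{2.4}$$

*Proof.* Let $T\in G$ be nearest to $S$, and write $S=T(I+E)$. Then $\|E\|=O(\Delta)$, since $G$ is compact. By invariance, $f(Sx_i)=f(x_i+Ex_i)$. Hence

$$r=\Lambda E+a\quad\text{with}\quad 0\le a_i\le\alpha_i(C\Delta).$$

Also $r=O(\Delta)$, because $f$ is locally Lipschitz. This gives the first inequality. The element $X:=E-\Lambda^+\Lambda E$ lies in $\ker\Lambda$ and is $O(\Delta)$. Consequently

$$S_+=T\big(I+X-\Lambda^+a+O(\Delta^2)\big)=T\exp X-T\Lambda^+a+O(\Delta^2).$$

Since $T\exp X\in G$, the second inequality follows. □

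To make the $\alpha_i$ small deterministically, we use the quantity

$$D(x,\rho):=\frac1\rho\sum_{k=1}^n\big[f(x+\rho\mathbf e_k)-2f(x)+f(x-\rho\mathbf e_k)\big].$$

For every $g\in\partial f(x)$,

$$0\le f(x+h)-f(x)-g^Th\le D(x,\rho)\|h\|_1\quad\text{if }\|h\|_1\le\rho.\tag{2.5}$$

Indeed, the middle term is convex and nonnegative, vanishes at $0$, and has sum $\rho D(x,\rho)$ over the vertices $\pm\rho\mathbf e_k$.

Put $c:=1/(32n^2)$, and let $Q(x,\rho)$ be the $\ell_1$-ball of radius $\rho$ about $x$. A *refinement* replaces $(x,\rho)$ by $(x',c\rho)$, where

$$x' \text{ minimizes } D(\cdot,c\rho) \text{ on the grid } x+c\rho\{1,\dots,8n\}^n.\tag{2.6}$$

The number of calls needed for this depends only on $n$.

LEMMA 2.5. *$Q(x',c\rho)\subset Q(x,\rho)$ and $D(x',c\rho)\le\frac12D(x,\rho)$.*

*Proof.* Write $D=D(x,\rho)$. Since $c(8n^2+1)\le\frac12$, all points used in (2.6) lie in $Q(x,\rho/2)$. This gives the inclusion.

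Subtract from $f$ its linearization at $x$, which does not change second differences. By (2.5), the remainder lies between $0$ and $\rho D$ on $Q(x,\rho)$. By convexity, its difference quotients in coordinate directions within $Q(x,\rho/2)$ lie in $[-2D,2D]$. Along a grid line parallel to $\mathbf e_k$, the $k$th terms of $D(\cdot,c\rho)$ telescope to a difference of two such quotients. Their sum is thus at most $4D$. The mean of $D(\cdot,c\rho)$ over the grid is therefore at most $n\cdot4D/(8n)=D/2$. □

There are two versions of the method.

- In version **D**, the sequence $(q_k)$ is fixed. *Test data* are finitely many rational points $x_i$ and a rational $\rho>0$. We put $\tau_s:=2^{-s^2/2}$.
- In version **R**, the $q_k$ are independent standard Gaussian vectors. *Test data* are finitely many indices $k_i$, and $x_i:=q_{k_i}$. We put $\tau_s:=2^{-2^s}$.

By Alexandrov's theorem [1], a convex function has a second-order Taylor expansion at almost every point. Hence in version **R**, almost surely,

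$$(q_k)\text{ is dense, and } f \text{ has a second-order expansion at every } q_k.\tag{2.7}$$

We argue on this event from now on.

(2.8) **Inner iteration $S^s\to S^{s+1}$:**

(1) Call the oracle at $x_i$ and $S^sx_i$ for all $i$, and compute $S^{s+1}$ by (2.3).

(2) In version **D**, refine every pair $(x_i,\rho)$ by (2.6). In version **R**, keep the test points.

For given test data, every step costs the same number of calls.

PROPOSITION 2.6. *There are test data with the following property. For each $\eta>0$, if $S^0$ is close enough to $G$, then the $S^s$ converge to some $S^\infty\in G$ and*

$$\|S^s-S^\infty\|\le\eta\tau_s\quad\text{for all } s\ge0.$$

*The required closeness does not depend on the subgradients returned.*

*Proof.* Put $\Delta_s:=\operatorname{dist}(S^s,G)$, and take $C$ from Lemma 2.4.

Ad **D**: At the centers of the $B_i$ we have $D(\bar x_i,\rho)\to0$ as $\rho\to0$. We can thus choose test data with $Q(x_i,\rho)\subset B_i$ and $D(x_i,\rho)\le D_0:=c/(2C^2\sqrt n)$. After $s$ refinements, the test points are still in the $B_i$, the radius is $c^s\rho$, and the values of $D$ are at most $2^{-s}D_0$.

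Let $\Delta_0\le\min\{c/(2C),\rho/(C\sqrt n)\}$. We claim that

$$\Delta_s\le c^s\,2^{-s(s-1)/2}\Delta_0 .$$

If this holds for $s$, then $C\sqrt n\,\Delta_s\le c^s\rho$. So (2.5) applies, and (2.4) yields

$$\Delta_{s+1}\le\big(C\Delta_s+C^2\sqrt n\,2^{-s}D_0\big)\Delta_s\le c\,2^{-s}\Delta_s .$$

This proves the claim. In particular, $\Delta_s\le\tau_s\Delta_0$.

Ad **R**: Choose $q_{k_i}\in B_i$. By (2.7), $\alpha_i(\rho)=O(\rho^2)$ as $\rho\to0$. Then (2.4) gives $\Delta_{s+1}\le C'\Delta_s^2$ for small $\Delta_s$. If $\Delta_0$ is small and $C'\Delta_0\le\frac12$, it follows that $\Delta_s\le2\tau_s\Delta_0$.

In both versions $\sum_{k\ge s}\tau_k\le4\tau_s$. The first inequality of (2.4) now gives convergence to an element of $G$, with $\|S^s-S^\infty\|\le8C\Delta_0\tau_s$. □

**2.3. The complete method.** It remains to find starting data. A *guess* consists of test data, finitely many rational affine maps $S_l^0$, and rational weights $w_l\ge0$ with sum $1$. There are countably many guesses. Fix a list in which each occurs infinitely often.

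Let $s(j)$ be the first $s$ with $\tau_s\le4^{-2^j}$. Running (2.8) from each $S_l^0$, a guess produces the maps

$$M_j:=\Big(\sum_l w_lS_l^{s(j)}\Big)^{2^j},\qquad j=1,2,\dots,$$

where the outer exponent is a matrix power. They are meant to approximate the projection $P$.

(2.9) **Algorithm:** Start with the first guess in the list. For $j=1,2,\dots$ do the following.

(1) MODEL: Call the oracle at $q_j$, and form $R_j$, $G_j$, $d_j$.

(2) INNER ITERATION: Run or continue (2.8) for the current guess until $M_1,\dots,M_j$ are known.

(3) TEST: Look for $\hat M_j\in\operatorname{conv}G_j$ with

$$\operatorname{rank}\hat M_j=d_j\quad\text{and}\quad\|\hat M_j-M_i\|\le2^{-2^i}\ \text{ for all } i\le j.$$

If there is none, move to the next guess and go to stage $j+1$.

(4) MINIMIZATION: If $R_j<\infty$, make $2d_j2^j+1$ calls of the center of gravity method on $\hat M_j(R_j\mathbb B)$. If this set is a point, call the oracle there.

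*Remark.* The test never proves that a guess is right. The analysis needs only that some guess survives, and that every survivor is good enough.

**2.4. Convergence analysis.**

PROPOSITION 2.7. *Algorithm* (2.9) *discards only finitely many guesses.*

*Proof.* Write $P$ as a convex combination of finitely many $T_l\in G$. Put $b:=\max_{S\in G}\|S\|\ge1$. Take the test data of Proposition 2.6, rational weights close to those of this combination, and rational maps $S_l^0$ close to $T_l$. Then $A_s:=\sum_lw_lS_l^s$ converges to some $A\in\operatorname{conv}G$, and we can arrange that

$$\|A-P\|\le\tfrac14,\qquad\|A_s-A\|\le\eta\tau_s\quad\text{with }\eta:=1/(2b^2).$$

Let $L=2^j$. By Lemma 2.1, $A^L-P=(A-P)^L$, which has norm at most $4^{-L}$. All powers of $A$ lie in $\operatorname{conv}G$ and so have norm at most $b$. Expanding $(A+(A_{s(j)}-A))^L$, we obtain

$$\|M_j-A^L\|\le b\big[(1+b\eta4^{-L})^L-1\big]\le2b^2\eta L4^{-L}\le\tfrac12\,2^{-L}.$$

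Thus $\|M_j-P\|\le2^{-2^j}$ for all $j$. This guess passes the test, with $\hat M_j=P$, whenever $d_j=d$.

By Lemma 2.2 this is the case from some stage on. At that stage only finitely many entries of the list have been discarded, and the algorithm cannot move beyond the next occurrence of our guess. □

We arrive at the main result.

THEOREM 2.8. *Let $f$ satisfy* (1.1), *let $d$ be given by* (1.4), *and let the oracle choose its subgradients arbitrarily. Then, as $\varepsilon\to0$, algorithm* (2.9) *satisfies*

$$N(\varepsilon)\le8d\log_2(1/\varepsilon)+O\big(\sqrt{\log(1/\varepsilon)}\big)\quad\textit{in version }\mathbf D,$$

$$N(\varepsilon)\le8d\log_2(1/\varepsilon)+O\big(\log\log(1/\varepsilon)\big)\quad\textit{almost surely in version }\mathbf R.$$

*The constants in the $O$-terms depend on $f$ and on the run.*

*Proof.* By Proposition 2.7, one guess passes all tests from some stage on. It need not be the guess constructed in that proof. By Lemma 2.2, its maps $\hat M_j$ have a cluster point $M\in\operatorname{conv}G$. The tests give $\|M-M_i\|\le2^{-2^i}$ for every $i$, and hence $\|\hat M_j-M\|\le2\cdot2^{-2^j}$.

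For large $j$, the sets $\hat M_j(R_j\mathbb B)$ have dimension at most $d$ and lie in a fixed ball, on which $f$ is Lipschitz. They contain $\hat M_jx^*$ for $x^*\in X^*$, and $f(Mx^*)=f^*$ by Lemma 2.1. Since $(1-1/e)^2<\frac12$, estimate (1.3) shows that stage $j$ finds a point with

$$f(x)-f^*\le C_1\,2^{-2^j},$$

where $C_1$ does not depend on $j$.

Through stage $J$, steps (1) and (4) make at most $\sum_{j\le J}(2d2^j+2)\le4d2^J+2J$ calls. The discarded guesses cost a finite number of calls, and the surviving one costs $O(s(J))$. We have $s(J)=\lceil2\cdot2^{J/2}\rceil$ in version **D** and $s(J)=J+1$ in version **R**. For small $\varepsilon$, the first $J$ with $C_12^{-2^J}\le\varepsilon$ satisfies $2^J\le2\log_2(C_1/\varepsilon)$. Both bounds follow. □

**2.5. Centrally symmetric case.** If the type of the symmetry is known, then no enumeration is needed and the bounds become uniform. For $0<\mu\le1$, let $\mathcal C(n,\mu)$ consist of the convex functions with Lipschitz constant $1$ such that, for some unknown $\theta\in\mathbb B$,

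$$f(2\theta-x)=f(x)\quad\text{and}\quad f(x)\ge f(\theta)+\mu\|x-\theta\|\quad\text{for all }x.\tag{2.10}$$

(2.11) **Iteration $y\to y_+$ with radius $R$:**

(1) For $i=1,\dots,n$, choose a unit vector $w_i$ orthogonal to $g_1,\dots,g_{i-1}$ and draw $u_i$ uniformly from $\mathbb B$. Call the oracle at $x_i:=y+R(w_i+\frac\mu8u_i)$, obtaining $g_i$, and at $2y-x_i$.

(2) Solve $2g_i^T(y_+-y)=f(2y-x_i)-f(x_i)$, $i=1,\dots,n$, and project the solution onto $\mathbb B$.

THEOREM 2.9. *Let $0<\varepsilon<\frac14$. There are randomized methods, depending on $n,\mu,\varepsilon$, that achieve the following for each $f\in\mathcal C(n,\mu)$ with probability at least $7/8$:*

(a) $N(\varepsilon)\le2n+1$;

(b) $N(\varepsilon)=O\big(n^2\log(2/\mu)+n\log\log(1/\varepsilon)\big)$, *with an absolute constant and all calls in $3\mathbb B$.*

*Proof.* Put $z:=y-\theta$ and suppose $R\ge8\|z\|/\mu$. Then $x_i-\theta$ differs from $Rw_i$ by at most $R\mu/4$. Since

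$$g_i^T(x_i-\theta)\ge f(x_i)-f(\theta)\ge\tfrac34\mu R,$$

we get $g_i^Tw_i\ge\mu/2$. The matrix with rows $g_i^T$ therefore has a determinant of modulus at least $(\mu/2)^n$. Its rows have norm at most $1$, so the columns of its inverse have norm at most $(2/\mu)^n$.

By symmetry, $f(2y-x_i)=f(x_i-2z)$. Before the projection we thus have $2g_i^T(y_+-\theta)=a_i$, where

$$0\le a_i:=f(x_i-2z)-f(x_i)+2g_i^Tz\le f(x_i-2z)-2f(x_i)+f(x_i+2z).$$

Given the past, the mean of the right-hand side is a second difference of $f_\rho$, the average of $f$ over balls of radius $\rho=R\mu/8$. We have $\nabla f_\rho(x)=(n/\rho)\,\mathbb E[f(x+\rho\xi)\xi]$, with $\xi$ uniform on the unit sphere. This gradient has Lipschitz constant $n/\rho$, so $\mathbb Ea_i\le4n\|z\|^2/\rho$. The projection does not increase the error. Hence

$$\mathbb E\|y_+-\theta\|\le\Gamma\|y-\theta\|^2/R,\qquad\Gamma:=8n^2(2/\mu)^{n+1}.\tag{2.12}$$

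Ad (a): Make one step from $y=0$ with $R=8\Gamma/\varepsilon$, call the oracle at $y_+$, and apply Markov's inequality.

Ad (b): By (1.3) and (2.10), $O(n^2\log(2/\mu))$ calls give $y_0\in\mathbb B$ with $\Gamma\|y_0-\theta\|\le2^{-8}$. Now iterate (2.11) with $R=1$. Put $\beta_k:=2^{-8(3/2)^k}$. If $\Gamma\|y_k-\theta\|\le\beta_k$, then by (2.12) the same bound for $k+1$ fails with probability at most $\beta_k^{1/2}$. These probabilities sum to less than $1/8$, and $\beta_k\le\varepsilon$ after $O(\log\log(1/\varepsilon))$ steps. □

## 3. Lower bounds.

We now show that neither the square root in (1.6) nor a large constant in front of it can be avoided. The methods in this section may call the oracle anywhere and may do unlimited computation.

**3.1. Deterministic methods.** An adversary can place a kink at every point where the oracle is called. The slope jump available for a new kink shrinks only by a constant factor per call.

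THEOREM 3.1. *For every $n\ge1$ and every deterministic method, there are $f\in\mathcal C(n,\frac13)$ and a choice of subgradients such that the called points satisfy*

$$f(x_k)-f^*\ge2^{-9k^2}\quad\text{for all }k\ge1.$$

*In particular, this single function has $d=0$ and $N(\varepsilon)\ge\frac13\sqrt{\log_2(1/\varepsilon)}$ for all $\varepsilon<1$.*

*Proof.* We first construct a univariate function $\varphi(|x-\theta|)$, where $\varphi$ is convex on $[0,\infty)$, vanishes at $0$, and has slopes in $[1,2]$. Repeated calls receive the old answer, so we consider only distinct ones.

The answer at $x_i$ consists of a value $v_i$ and a subgradient $\varsigma_ig_i$, with $\varsigma_i=\pm1$ and $g_i>0$. Given $\theta$, put $t_i:=\varsigma_i(x_i-\theta)$. Suppose these numbers are positive and distinct, and label the data so that $0=t_0<t_1<\dots<t_k$. With $v_0:=0$, let $\sigma_i:=(v_i-v_{i-1})/(t_i-t_{i-1})$ be the chord slopes. We call $\theta$ *$\gamma$-consistent* if, in addition, the sequence

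$$1,\ \sigma_1,\ g_1,\ \sigma_2,\ g_2,\ \dots,\ \sigma_k,\ g_k,\ 2\tag{3.1}$$

increases in steps of at least $\gamma$.

We construct nested closed intervals $I_k$, of length $\lambda_k$, all of whose points are $8^{-k}$-consistent after $k$ calls. Start with $I_0=[0,1]$. Let $x_{k+1}$ be the next call, and put $\gamma:=8^{-k}$ and $\Delta:=\lambda_k/(8(k+1)^2)$.

There are at most $(k+1)^2$ midpoints $(x_i+x_j)/2$ with $i\le j\le k+1$. So some $\theta'$ in the middle half of $I_k$ has distance at least $\Delta$ from all of them. We take $\varsigma_{k+1}:=\operatorname{sign}(x_{k+1}-\theta')$ and insert $t:=|x_{k+1}-\theta'|$ into the data for $\theta'$.

- Suppose $t=t_{i-1}+\beta(t_i-t_{i-1})$ with $0<\beta<1$. Choose the value so that the two new chord slopes are $\sigma_i-(1-\beta)\gamma/2$ and $\sigma_i+\beta\gamma/2$. Let the new $g$ be their mean.
- Suppose $t>t_k$, and let $a$ be the term preceding $2$ in (3.1). Choose the new chord slope as $a+\gamma/4$ and the new $g$ as $a+\gamma/2$.

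In both cases $\theta'$ is now $\gamma/4$-consistent.

Next move $\theta'$ by at most $\gamma\Delta/32$. A difference $t_i-t_{i-1}$ belonging to two calls on the same side of $\theta'$ does not change. By the choice of $\theta'$, every other such difference changes by a relative amount of at most $\gamma/32$. The order of the $t_i$ is thus preserved, and each chord slope changes by less than $\gamma/8$. We may therefore take $I_{k+1}:=[\theta'-\gamma\Delta/32,\ \theta'+\gamma\Delta/32]$. This gives

$$\lambda_{k+1}=\frac{8^{-k}\lambda_k}{128(k+1)^2}\ge2^{-5k-7}\lambda_k,\qquad\text{hence}\qquad\lambda_k\ge2^{-7k^2}.$$

Moreover, $|x_{k+1}-\theta|\ge\Delta/2\ge\lambda_{k+1}$ for $\theta\in I_{k+1}$.

Take $\theta\in\bigcap_kI_k$, and let $\varphi(t)$ be the supremum of $t$ and of all lines $v_i+g_i(t-t_i)$. By (3.1), $\varphi$ has the required properties and reproduces all answers. Also $\varphi(|x_k-\theta|)\ge2^{-7k^2}$.

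In $\mathbb R^n$, write $x=(\xi,x')$ with $\xi\in\mathbb R$, and apply this construction to the first coordinates of the calls. The function $f(x):=\frac13\big(\varphi(|\xi-\theta|)+\|x'\|\big)$ belongs to $\mathcal C(n,\frac13)$ and satisfies the assertion. □

**3.2. One subgradient versus the whole subdifferential.** Let $\mathcal F(n,d)$ consist of the convex functions with Lipschitz constant $1$ that have a minimizer in $\mathbb B$ and

$$\text{are invariant under a group } H \text{ of orthogonal matrices whose fixed space } V_H \text{ has dimension at most } d.\tag{3.2}$$

The group is again unknown, but now the origin is known to be a symmetric point. For $x\in V_H$ the set $\partial f(x)$ is $H$-invariant, so its shortest element lies in $V_H$. The whole subdifferential thus provides an oracle that

$$\text{returns a subgradient in } V_H \text{ whenever } x\in V_H.\tag{3.3}$$

THEOREM 3.2. *With an oracle satisfying* (3.3), *one deterministic method achieves $N(\varepsilon)\le6+3d\ln(2d/\varepsilon)$ on $\mathcal F(n,d)$, for all $d\ge1$ and $0<\varepsilon\le1$.*

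*Proof.* Start with $Z_1=\mathbb R^n$. Call the oracle at the barycenter $x_k$ of the standard Gaussian measure restricted to $Z_k$. If $g_k=0$, then $x_k$ is optimal. Otherwise put

$$Z_{k+1}:=\{x\in Z_k\mid g_k^T(x-x_k)\le0\}.$$

The Gaussian measure is a product on $V_H\times V_H^\perp$. By induction, $Z_k$ is invariant under translations in $V_H^\perp$, and $x_k,g_k\in V_H$. For a log-concave density, each side of a hyperplane through the barycenter has mass at least $1/e$ [15, Lemma 5.12]. So $Z_{N+1}$ has measure at most $(1-1/e)^N$.

The shortest minimizer $x^*$ lies in $V_H\cap\mathbb B$. If the first $N$ values all exceed $f^*+\varepsilon$, then $Z_{N+1}$ contains $(x^*+\varepsilon\mathbb B)\cap V_H$. This ball contains a cube of side $2\varepsilon/\sqrt d$, so $Z_{N+1}$ has measure at least $e^{-2}(\varepsilon/\sqrt{2d})^d$. Comparing the two bounds proves the claim. □

The dimension $n$ does not occur here. With one arbitrary subgradient it returns almost in full.

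THEOREM 3.3. *There are absolute constants $c_0>0$ and $n_0$ such that the following holds for the oracle* (1.2). *Let $n\ge n_0$, $\exp(-e^{c_0n})\le\varepsilon\le n^{-2}$, and $\ell:=\ln(1/\varepsilon)$.*

(a) *Every deterministic method has $N(\varepsilon)\ge c_0n\ell/\ln(n\ell)$ for some $f\in\mathcal F(n,1)$ and some choice of subgradients.*

(b) *Every randomized method has $N(\varepsilon)\ge c_0n/\ln n$ with probability at least $\frac12$, for some $f\in\mathcal F(n,1)$ and some fixed choice of subgradients.*

*Proof.* Ad (a): We first answer according to a function without symmetry. Afterwards we choose a group that is compatible with all answers.

*The auxiliary function.* Put $L:=\lfloor\ell/12\rfloor$ and $K:=\lfloor c_1n/\ln(n\ell)\rfloor$, where $c_1$ is a small absolute constant fixed below. For $c_0$ small and $n_0$ large, we have $L\ge1$ and $1\le K<n$. For $l=1,\dots,L$ let

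$$w_l:=4^{-l},\qquad\delta_l:=\frac{4^{-L}16^{-l}}{4K},\qquad\kappa:=\frac1{8\sqrt K},\qquad\beta:=w_1\delta_1 .$$

Write $x=(t,y)\in\mathbb R\times\mathbb R^{n-1}$, $t_-:=\max\{-t,0\}$, and $|y|_K:=\max_{i\le K}|y_i|$. Let $p_0:=0$ and $p_l:=p_{l-1}+\delta_l\sigma_l$. The first $K$ entries of $\sigma_l$ are signs, still to be chosen, and the others are zero. Define $F:=\max_lF_l$, where

$$F_l(t,y):=\beta t_-+w_l\Big(\max\{|y-tp_l|_K,\ \kappa\|y-tp_{l-1}\|\}-\tfrac12\delta_l|t|\Big).$$

Since $\beta\ge w_l\delta_l$, the function $\beta t_--\frac12w_l\delta_l|t|$ is convex. So $F_l$ is a maximum of linear forms $a^Tx$, which we say have *level* $l$. The $y$-part of such an $a$ has norm at most $w_l$, and its $t$-component has modulus at most $\delta_1\le w_L$. Thus $\|a\|\le\sqrt2\,w_l<\frac12$.

For given $x$, put $z:=y-tp_L$ and $\nu:=\max\{|z|_K,\kappa\|z\|\}$. We have $|p_L-p_l|_K\le\delta_l/15$ and $\kappa\|p_L-p_{l-1}\|\le2\delta_l/15$. Therefore

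$$w_l\big(\nu-\tfrac23\delta_l|t|\big)\le F_l(x)-\beta t_-\le w_l\big(\nu-\tfrac13\delta_l|t|\big),\tag{3.4}$$

and consequently

$$\nu\ge\tfrac89\delta_l|t|\quad\Longrightarrow\quad F_l(x)-\beta t_-\ge\tfrac14w_l\nu\ \text{ and }\ F_l(x)\ge F_j(x)\text{ for }j>l.\tag{3.5}$$

*The answers.* Divide the first $KL$ calls into $L$ blocks of length $K$. At a call $(t,y)$ in block $l$, consider the coordinates $i\le K$ whose sign in $\sigma_l$ is still open. Take one for which $|(y-tp_{l-1})_i|$ is largest, and fix its sign so that

$$|(y-tp_l)_i|=|(y-tp_{l-1})_i|+\delta_l|t|.$$

Whatever the later signs are, $|y-tp_l|_K$ is attained at a coordinate already fixed, and $\nu\ge\frac{14}{15}\delta_l|t|$. By (3.5), $F(x)\ge\beta t_-\ge0$, and $F(x)$ is attained by a form $a$ determined by the signs already fixed. We return $F(x)$ and $a$, adding to them the value and a subgradient of

$$\pi(x):=\tfrac12\max\{\|x\|-1,0\}.$$

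*The group.* Put $v:=(1,p_L)$ and $\tau:=\kappa/16$. Note that $\|p_L\|\le\tau$. The cyclic shifts of $n$ coordinates act on the vectors with sum zero. This action has no nonzero fixed vector, and each shift other than the identity has trace $-1$. Transfer the action to $v^\perp$ by an isometry, conjugate it by a Haar-distributed $U\in SO(v^\perp)$, and let it fix $v$. We obtain a random orthogonal group $H$ with $V_H=\mathbb Rv$.

For unit vectors $a',b'\in v^\perp$ and $S\ne I$ in $H$, the quantity $a'^TSb'$ has mean $-a'^Tb'/(n-1)$. As a function of $U$, it has Lipschitz constant $2$ in the Frobenius norm. By concentration on the rotation group [16, Theorem 5.17], it exceeds its mean by $s$ with probability at most $\exp(-c_2ns^2)$, where $c_2>0$ is absolute.

We apply this with $s=\tau/2$, which is at least $1/(n-1)$ for large $n$. The vectors are the normalized components in $v^\perp$ of the returned forms $a$ and of the vectors $(0,z)$ belonging to the calls. There are at most $(n\ell)^3$ events, and $n\tau^2\ge\ln(n\ell)/(128^2c_1)$. For small $c_1$, some $U$ avoids all of them. Adding the contribution of the components along $v$, we get for every returned $a$ of level $l$, every call, and every $S\ne I$,

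$$a^TS(0,z)\le(\tau+\|p_L\|)\|a\|\|z\|\le\tfrac14w_l\nu.$$

Now $Sx=tv+S(0,z)$. Applying (3.4) at the point $tv$ gives

$$a^TSx-\beta t_-\le w_l\big(\tfrac14\nu-\tfrac13\delta_l|t|\big).$$

If $\nu\ge\frac89\delta_l|t|$, then the right-hand side is at most $F_l(x)-\beta t_-$ by (3.5). Otherwise it is negative. In both cases $a^TSx\le F(x)$ at every call. For $S=I$ this is obvious.

*Conclusion.* Let $f(x):=\max_{a,S}a^TSx+\pi(x)$, with $a$ ranging over the returned forms and $S$ over $H$. This function reproduces all answers. Since $\|a\|<\frac12$, it belongs to $\mathcal F(n,1)$. It is nonnegative at all $KL$ calls. On the other hand, (3.4) and $\varepsilon\le n^{-2}$ give, for large $n$,

$$f(v/\|v\|)\le-\tfrac14w_L\delta_L=-\frac{256^{-L}}{16K}<-\varepsilon .$$

Hence $N(\varepsilon)>KL$, which proves (a).

Ad (b): Here a classical hard function suffices. Let $b_1,\dots,b_n$ be a Haar-distributed orthonormal basis, and put $f(x):=\frac14\max_ib_i^Tx+\pi(x)$. The oracle uses the first active index. Permuting the $b_i$ shows that $f\in\mathcal F(n,1)$, and $f^*=-1/(4\sqrt n)$. An $\varepsilon$-optimal point satisfies $\|x\|\le2$ and $b_i^Tx\le-1/(2\sqrt n)$ for all $i$.

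Fix the random choices of the method, a number $k\le N\le n/2$, and a possible list of the first $k-1$ active indices. The point $x_k$ that results from this list depends only on the listed $b_i$. Given these, the normalized sum $\bar b$ of the other basis vectors is uniform on the unit sphere of a space of dimension at least $n/2$. For $x_k$ to be $\varepsilon$-optimal we need $\bar b^Tx_k\le-\|x_k\|/6<0$, which has probability at most $e^{-n/144}$. Summing over $k$ and over all lists bounds the probability of success by $Nn^Ne^{-n/144}$. This is less than $\frac12$ for $N\le c_0n/\ln n$. Averaging over the bases yields one hard function. □

*Remark.* The function in (a) satisfies (1.1) and has $d\le1$. Take $\ell=e^{c_3n}$ with $c_3$ small. Then the bound in (a) exceeds $24\ell$, while the first term of (1.6) is below $12\ell$. A constant $C$ for which (1.6) holds on all these functions, for all $\varepsilon\le n^{-2}$, is therefore exponential in $n$.

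## 4. Application to the theta function.

Consider a graph with $m$ vertices and $n\ge1$ edges. For $x\in\mathbb R^n$, let $A(x)$ be the symmetric matrix with entries $x_{ij}$ on the edges and zeros elsewhere. Let $J$ be the matrix of ones. The theta function of Lovász [14] is the minimal value of

$$f(x):=\lambda_{\max}(J+A(x)).$$

A unit eigenvector $u$ for the maximal eigenvalue gives the cut $u^T(J+A(\cdot))u$, with subgradient $(2u_iu_j)_{ij}$.

**4.1. General graphs.** The automorphism group $H$ of the graph permutes the variables and leaves $f$ invariant. The dimension $d_H$ of $V_H$ is the number of edge orbits. The mean of the subgradients from an orthonormal basis of the top eigenspace is

$$\bar g=(2\Pi_{ij}/\operatorname{tr}\Pi)_{ij},\tag{4.1}$$

where $\Pi$ is the orthogonal projector onto that space. For $x\in V_H$, the matrix $\Pi$ commutes with all automorphisms, so $\bar g\in V_H$. The enlarged information of [20] therefore provides an oracle of type (3.3), whichever eigenbasis is computed.

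The function $f$ has Lipschitz constant $\sqrt2$. At a minimizer, $f^*I-J-A(x)$ is positive semidefinite and $f^*\le m$, so $|x_{ij}|\le m$. After scaling, Theorem 3.2 shows that $O(d_H\log(m/\varepsilon))$ eigenspace computations give the theta function within $\varepsilon\le1$. No automorphism has to be found.

**4.2. Odd cycles.** For the graphs of the experiment we can describe the bundle step itself. Suppose the graph is $k$-regular and edge-transitive, as odd cycles are. Let $\lambda<0$ be its least adjacency eigenvalue. Then $V_H$ is spanned by the vector $\mathbf 1$ of ones, and

$$f(s\mathbf 1)=\max\{m+ks,\ \lambda s\}.\tag{4.2}$$

PROPOSITION 4.1. *Let the model $\Phi$ be the maximum of the cuts from full orthonormal bases of the top eigenspaces at finitely many nonoptimal points of $V_H$. For every $\bar x\in V_H$ and $t>0$, the minimizer of $\Phi(x)+\|x-\bar x\|^2/(2t)$ lies in $V_H$. If the points include one on each side of the kink of* (4.2), *then $\Phi=f$ on $V_H$.*

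*Proof.* To the right of the kink, the top eigenspace consists of the constant vectors. To the left, it is the eigenspace of $\lambda$. Hence all cuts from one point agree on $V_H$ with the same linear piece of (4.2). This gives the last assertion.

By (4.1), the mean of the cuts from one point has its gradient in $V_H$. Its value at $x$ therefore equals the common value of these cuts at the orthogonal projection of $x$ onto $V_H$. Thus projecting does not increase $\Phi$, and for $x\notin V_H$ it decreases the quadratic term. □

The runs in [20] start at $-\mathbf 1\in V_H$. With the enlarged information, and as long as no cuts are deleted, BT is therefore minimizing a maximum of two linear functions of one variable until it reaches the optimum. This holds for every length of the cycle. A large random graph, by contrast, typically has no automorphism besides the identity. Then $d_H=n$, and there is no such reduction.
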